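\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\av}[1]{\langle #1\rangle}
\newenvironment{proof}{\noindent\emph{Proof:} }{\hfill$\square$\medskip}

\begin{document}

\title{Number of phases needed to model the departure process of a batch-size-dependent service queue in heavy traffic: $BMAP/PH^{(a,b)}_r/1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Networks of queues are commonly analyzed by replacing the output of each node with a batch Markovian arrival process (BMAP). This paper determines how fast the number of phases of such a model must grow with the traffic intensity $\rho$. We consider a queue with BMAP input, bounded arrival batches, the bulk service $(a,b)$ rule and batch-size-dependent phase-type service times. We assume that partially filled batches occur, or that arrivals and full-batch service have different asymptotic variances. The error is the total variation distance from the stationary output over a time $t(1-\rho)^{-2}$. As $\rho\uparrow1$, truncation makes this error vanish once the number of phases is large compared with $(1-\rho)^{-1}$. We prove that, for any $\eta>0$, every BMAP with at most $(1-\rho)^{-1+\eta}$ phases has a limiting error that is bounded away from zero, by a bound that tends to one as $t\to\infty$. Truncation therefore has the optimal exponent among all Markovian models. The proof rests on a general theorem about Markov additive processes with few phases.
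\end{abstract}

\section{Introduction}

Traffic in a communication network is correlated, and much of it has already passed through a queue. The batch Markovian arrival process (BMAP) of Lucantoni \cite{Luc} is the standard model for such traffic, because a queue fed by it can be solved. Pradhan and Gupta \cite{PG} solved the queue with BMAP input, the general bulk service $(a,b)$ rule and batch-size-dependent service. They obtained the joint distribution of the queue length and the size of the departing batch. To apply such a solution at the next node, one must describe the stream of departing batches by a BMAP. The number of phases of that BMAP, called its order, governs the cost of every later computation.

For the $M/M/1$ queue one phase is enough, by Burke's theorem \cite{Bur}. Olivier and Walrand \cite{OW} conjectured that no other $MAP/PH/1$ queue has an output of finite order, and Bean, Green and Taylor \cite{BGT} found an error in their argument for a special case. That question concerns exact equality at a fixed load, and we neither use nor settle it. In practice the output is approximated. Green \cite{Gre} and Zhang, Heindl and Smirni \cite{ZHS} truncate the Markov chain of the queue in ways that preserve the inter-departure distribution and the first lag correlations. A truncation that retains the typical queue lengths has order about $(1-\rho)^{-1}$. It is therefore most expensive at a bottleneck, and one would like to know whether a better construction could be much smaller.

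The classical lower bounds on order, such as that of Aldous and Shepp \cite{AS}, concern a single interval and stay bounded as $\rho\uparrow1$. The results closest to ours concern finite memory. Hellman and Cover \cite{HC} bounded the ability of an automaton to detect a bias. Braverman, Garg and Woodruff \cite{BGW} showed that computing the majority of a stream of random bits takes a logarithmic number of bits of memory, and we borrow from them the idea of adding up a memory cost over all time scales. Their machines read an independent input. The phase of a BMAP generates the stream and may anticipate it, so a different argument is needed. We know of no earlier lower bound for departure models that grows with the load.

Our objective is to find the exact exponent. We assume bounded arrival batches and phase-type (PH) service. We also assume that partial batches occur, or that the asymptotic variances of arrivals and of full-batch service differ. The contributions are as follows.
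\begin{enumerate}
\item[(i)] The order needed to reproduce the output in total variation, over a time comparable to the relaxation time $(1-\rho)^{-2}$, is $(1-\rho)^{-1+o(1)}$. The lower bound covers every BMAP, whatever its rates and initial distribution (Theorem \ref{main}).
\item[(ii)] With any smaller exponent, the limiting error tends to one as the number of observed relaxation times grows.
\item[(iii)] We prove a general result that does not refer to queues (Theorem \ref{add}). Suppose that a Markov additive process has at most $n^{1-\eta}$ phases and looks Brownian on all scales between $n^{-2}$ and $1$. Then, asymptotically, its characteristic function is no larger in modulus than that of the Brownian motion.
\end{enumerate}

Section \ref{s2} describes the model. Section \ref{s3} gives the governing equations and their heavy-traffic limit. Section \ref{s4} proves the general result, and Section \ref{s5} applies it to the departure process. Examples and the conclusion follow.

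\section{Model description and preliminaries}\label{s2}

\begin{itemize}
\item \textbf{Arrival process:} The input is a BMAP with matrices $\rho\mathbf D_k$, $k\ge0$, of which only finitely many are nonzero. The generator $\sum_k\mathbf D_k$ is irreducible, and $\mathbf D(z)=\sum_k\mathbf D_kz^k$. The number of arrivals in $(0,t]$ is $A(t)$, and the arrival rate is $\rho\lambda$.

\item \textbf{Service discipline:} Let $1\le a\le b<\infty$. A free server waits until at least $a$ customers are present and then takes as many as possible, up to $b$. A batch of size $b$ is \emph{full}, and a smaller one is \emph{partial}.

\item \textbf{Service process:} Service times are independent of each other and of the input. A batch of size $r$ takes a positive PH time $T_r$ with mean $1/\mu_r$. The time $T_b$ has an irreducible representation $(\boldsymbol\beta,\mathbf T)$ with exit vector $\mathbf t$. We draw the full services from one PH renewal process, whose clock stops while no full batch is in service.

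\item \textbf{Traffic intensity:} We normalize $\lambda=b\mu_b$, so that the traffic intensity is $\rho$, and we put
\[n=(1-\rho)^{-1}.\]
The number $Y(t)$ in the system, the server content and the phases form a Markov chain. It is stable for $\rho<1$, and its transition graph does not depend on $\rho$. We fix one recurrent class and use the stationary distribution on it.

\item \textbf{Departure process:} This is the stationary point process of service completions, each marked by its batch size. Let $e_\rho(d,t)$ be the infimum of the total variation distance between its law on $[0,tn^2]$ and the law of a BMAP of order at most $d$. The BMAP may have any initial distribution.
\end{itemize}

The asymptotic variances of arrivals and of full-batch service are
\[
\sigma_A^2=\lim_{t\to\infty}t^{-1}\operatorname{Var}A(t)\quad(\text{at }\rho=1),\qquad \sigma_S^2=b^2\mu_b^3\operatorname{Var}T_b .
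\]
Both are positive, because the length of a regeneration cycle has a density while the count in it is an integer. Put $\sigma_0^2=\sigma_A^2+\sigma_S^2$ and $\nu=\lambda/\sigma_0^2$. The lower bound requires the following condition, which fails for $M/M/1$.
\begin{center}
(C)\quad Partial batches occur in the stationary queue, or $\sigma_A\ne\sigma_S$.
\end{center}
Limits are taken as $n\to\infty$ unless we say otherwise. On an event $\cE$, the relation $X=o_P(1)$ means that $\PP(\cE,|X|>\delta)\to0$ for every $\delta>0$. The notation $O_P$ is read in the same way.

\section{Governing equations and their heavy-traffic limit}\label{s3}

The limit in this section is of the type studied by Iglehart and Whitt \cite{IW}. We include proofs because partial batches make the boundary non-standard.

Let $\partial$ be the set of states with no full batch in service, and let $L(t)$ be the time spent in $\partial$ up to $t$. Let $F(t)$ be the number of customers who leave in full batches during $(0,t]$. Solving the Poisson equations of the two phase processes gives
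\begin{equation}\label{mart}
A(t)=\rho\lambda t+M_A(t)+O(1),\qquad F(t)=\lambda\,(t-L(t))+M_S(t)+O(1).
\end{equation}
Here $M_A$ and $M_S$ are martingales with bounded jumps and bounded jump rates. The $O(1)$ terms are increments of bounded functions of the phases. Hence there is a function $\widetilde Y$ of the state, with $\widetilde Y-Y$ bounded, such that
\begin{equation}\label{free}
d\widetilde Y=dM_A-dM_S-(\lambda/n)\,dt\qquad\text{outside }\partial .
\end{equation}
The chain enters $\partial$ when a full departure leaves $Y<b$. Inside $\partial$, the value of $Y$ is at most $b$ plus the arrivals during the current partial service. Partial services start at a mean rate of at most $\lambda$ and have exponential tails. Therefore
\begin{equation}\label{bdry}
\sup_{\rho<1}\E[Y(0)^3;\partial]<\infty,\qquad \sup\{Y(s):s\le tn^2,\ \text{the state at $s$ is in }\partial\}=O_P(\log n).
\end{equation}

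\begin{lemma}\label{stat}
At $\rho=1$ the chain is null recurrent. As $\rho\uparrow1$, we have $\PP(\partial)\to0$, and $Y(0)/n$ converges in law to the exponential distribution with rate $2\nu$.
\end{lemma}

\begin{proof}
Let $\rho=1$. Then $\widetilde Y$, stopped at $\partial$, is a martingale bounded below, so it converges. Its quadratic variation would grow linearly if $\partial$ were never reached. Thus the finite set $\{Y<b\}$ is reached from every state, and the chain is recurrent. From a state with large $Y$, a finite mean hitting time of $\partial$ would contradict optional stopping. The chain is therefore null recurrent.

Suppose that $\PP(\partial)\not\to0$. By \eqref{bdry}, some fixed state has probability bounded below along a subsequence, so its mean return time is bounded. Fatou's lemma then contradicts null recurrence. Hence $\PP(\partial)\to0$, and \eqref{bdry} gives $\E[(1+Y)^2;\partial]\to0$.

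We now use exponential test functions, as in \cite{BDM}. For small $u>0$, take the right Perron vectors of $\mathbf D(e^{-u})$ and $\mathbf T+e^{bu}\mathbf t\boldsymbol\beta$, chosen analytically and with all entries equal to one at $u=0$. Let $f_u$ be $e^{-uY}$ times their entries at the current phases. Outside $\partial$, the generator multiplies $f_u$ by
\[
\Lambda(u)=\lambda u/n+(\rho\sigma_A^2+\sigma_S^2)u^2/2+O(u^3).
\]
On $\partial$ it sends $f_u$ to $u\psi+O(u^2(1+Y)^2)$, where $\psi$ is bounded and does not depend on $u$. Stationarity gives
\[
\Lambda(u)\E[f_u;\partial^c]+u\,\E[\psi;\partial]+O(u^2)\,\E[(1+Y)^2;\partial]=0 .
\]
Dividing by $u$ and letting $u\downarrow0$ shows that $\E[\psi;\partial]=-(\lambda/n)\PP(\partial^c)$. Taking $u=x/n$ then gives $\E e^{-xY(0)/n}\to\lambda/(\lambda+\sigma_0^2x/2)$.
\end{proof}

Let $B_A$ and $B_S$ be standard Brownian motions, and let $Y^*(0)$ be exponential with rate $2\nu$, all three independent. Define
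\[
X(s)=\sigma_AB_A(s)-\sigma_SB_S(s)-\lambda s,\qquad L^*(s)=\sup_{u\le s}\,(-Y^*(0)-X(u))^+ .
\]
Then $Y^*=Y^*(0)+X+L^*$ is a stationary reflected Brownian motion. Let $T^*$ be its first zero.

\begin{lemma}\label{limit}
The process $n^{-1}(Y,M_A,M_S)(n^2\,\cdot)$ converges in law, locally uniformly, to $(Y^*,\sigma_AB_A,\sigma_SB_S)$.
\end{lemma}

\begin{proof}
By Lemma \ref{stat}, $L(tn^2)=o_P(n^2)$. The functional central limit theorems for the input and for the renewal process hold from every initial phase. They give the convergence of the two martingales, jointly with $Y(0)/n$.

Fix $y_0>b+2\sup|\widetilde Y-Y|$. A \emph{low period} starts at an entrance to $\partial$ and lasts until a full batch is in service with $Y>y_0$. Over a completed low period, $\widetilde Y$ increases. By Lemma \ref{stat} and \eqref{bdry}, the low periods up to time $tn^2$ have total length $o_P(n^2)$, and $Y=o_P(n)$ uniformly on them. The integral of the right side of \eqref{free} over the low periods is thus uniformly $o_P(n)$, by the maximal inequality for martingales. It follows that
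\[
Y(s)=Y(0)+M_A(s)-M_S(s)-\lambda s/n+\Gamma(s)+o_P(n)
\]
uniformly, where $\Gamma$ sums the increments of $\widetilde Y$ over completed low periods. The process $\Gamma$ is nondecreasing and grows only when $Y=o_P(n)$. Since $Y\ge0$, it differs by $o_P(n)$ from the Skorokhod regulator of the preceding terms. The continuous mapping theorem completes the proof.
\end{proof}

\begin{lemma}\label{four}
Let $h>0$. For all large $\theta$,
\[
\big|\E[e^{\ii\theta\sigma_SB_S(h)};T^*>h]\big|>e^{-\theta^2\sigma_S^2h/2}.
\]
If $\sigma_A\neq\sigma_S$, then for all large $\theta$ we also have $\big|\E e^{\ii\theta(\sigma_SB_S(h)-L^*(h))}\big|>e^{-\theta^2\sigma_S^2h/2}$.
\end{lemma}

\begin{proof}
Let $\chi=\sigma_S^2/\sigma_0^2\in(0,1)$. The variable $\sigma_SB_S(h)+\chi X(h)$ is Gaussian, is independent of $(Y^*(0),X)$, and has variance $(1-\chi)\sigma_S^2h$. Put $G=\chi X(h)+L^*(h)$. It is enough to show that $\E[e^{\ii\theta G};T^*>h]$ and, for $\chi\ne\frac12$, $\E e^{\ii\theta G}$ are asymptotic to nonzero multiples of $\theta^{-4}$.

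Put $x=-\min_{[0,h]}X$ and $y=X(h)+x$. By the reflection principle, $(x,y)$ has density $k(x+y)e^{2\nu x}$ on the positive quadrant, where
\[
k(u)=c\,u\exp\{-u^2/(2\sigma_0^2h)-\nu u\},\qquad c>0 .
\]
Thus $k(0)=0$, $k'(0)=c$ and $k''(0)=-2c\nu$. Let $\alpha=\chi\theta$ and $\alpha'=(1-\chi)\theta$. Integration by parts gives
\begin{align*}
\Psi(l):=\int_0^\infty\!\!\int_0^\infty k(l+y+w)e^{\ii\alpha(y-w)}\,dy\,dw&=\frac1\alpha\int_0^\infty k(l+u)\sin(\alpha u)\,du\\
&=\frac{k(l)}{\alpha^2}-\frac{k''(l)}{\alpha^4}+O(\alpha^{-6}),
\end{align*}
where the remainder has Gaussian decay in $l$. Since $\{T^*>h\}=\{Y^*(0)>x\}$,
\[
\E[e^{\ii\theta G};T^*>h]=\Psi(0)=2c\nu\alpha^{-4}+O(\theta^{-6}).
\]
On the complementary event use the coordinates $w=Y^*(0)$ and $l=x-w$. This gives
\[
\E[e^{\ii\theta G};T^*\le h]=2\nu\int_0^\infty e^{(2\nu+\ii\alpha')l}\Psi(l)\,dl=-2c\nu\,\alpha^{-2}\alpha'^{-2}+O(\theta^{-5}).
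\]
The two leading terms cancel only when $\chi=\frac12$.
\end{proof}

The cancellation at $\chi=\frac12$ agrees with the Brownian form of Burke's theorem \cite{HW}.

\section{Markov additive processes with few phases}\label{s4}

A Markov additive process of order $d$ is a pair $(H,S)$ of right-continuous processes. The phase $H$ is a time-homogeneous Markov chain on $d$ states, and $S$ is real with $S(0)=0$. Given the past up to time $s$, the law of $(H(s+\cdot),S(s+\cdot)-S(s))$ depends only on $H(s)$. We write $S(I)$ for the increment of $S$ over an interval $I$.

Real processes $W=W^n$ are called \emph{locally Brownian} on $[0,2h]$, with variance $\sigma^2>0$, if the following two conditions hold.
\begin{enumerate}
\item[(B1)] With probability tending to one, $|W(I)|\le(\log n)^2(|I|+n^{-2})^{1/2}$ for all intervals $I\subset[0,2h]$.
\item[(B2)] If $s_n\in[0,3h/2]$, $p_n\to\infty$ and $p_n/n^2\to0$, then the finite-dimensional distributions of $\sqrt{p_n}\,(W(s_n+\cdot/p_n)-W(s_n))$ converge to those of a Brownian motion with variance $\sigma^2$.
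\end{enumerate}

\begin{theorem}\label{add}
Let $0<\eta<1$ and $h,\epsilon>0$. For each $n$ let $(H,S)$ be a Markov additive process of order $d\le n^{1-\eta}$. On the same space, let $W$ be locally Brownian on $[0,2h]$ with variance $\sigma^2$, and let $\cG$ be an event on which $S=W$ on $[0,2h]$. Then there are complex random variables $U$ with $|U|\le2$, determined by $(H,S)$ on $[0,2h]$ and an independent randomization, such that
\[
\sup_x\big|\E[U\mid H(0)=x]\big|\to0,\qquad \PP\big(\cG,\ |e^{\ii S(h)}-U|>e^{-\sigma^2h/2}+\epsilon\big)\to0 .
\]
In particular, if $S$ is itself locally Brownian, then $\limsup|\E e^{\ii S(h)}|\le e^{-\sigma^2h/2}$.
\end{theorem}

The idea is to split a short increment of $S$ into a part determined by its two end phases and a remainder, which we call noise. If the noise carries all of the variance $\sigma^2$, the bound follows from conditional independence. Otherwise, at most scales, the first part is itself Gaussian. It then separates short intervals from long ones, and this forces return probabilities of $H$ to decay at least as fast as those of a random walk. Accumulated over all scales, such decay needs more than $n^{1-\eta}$ phases. The rest of this section gives the proof.

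\subsection{Decomposition into blocks}

Fix $\kappa\in(0,\min(\sigma^2,1))$ with $\max(\kappa,e^{-(\sigma^2-\kappa)h/2})<e^{-\sigma^2h/2}+\epsilon$.

Take a unit Poisson process on $(0,\infty)^2$, independent of everything else, and call its coordinates time and mark. The times with marks at most $p$ cut $[0,\infty)$ into \emph{$p$-blocks}, whose lengths are independent and exponential with rate $p$. Let $\cF_p$ be generated by $H(0)$ and the ordered list of the marks and phases at these cuts. The times of the cuts are not revealed. Given $\cF_p$, the pieces of path in different $p$-blocks are independent. The law of each piece depends only on $p$ and its two end phases. Write $\E_I$ and $\PP_I$ for this law, and put
\[
\varphi(I)=\E_Ie^{\ii S(I)},\qquad m(I)=\E_I|I| .
\]
Call $I$ \emph{noisy} if $1-|\varphi(I)|>(\sigma^2-\kappa)m(I)/2$.

Let $K=\exp\sqrt{\log n}$ and $p_j=K^j$. Let $J$ be the largest integer with $p_J\le n^{2-\eta}$, so that $J\to\infty$. Let $\tau$ be the right end of the $\lfloor hK\rfloor$-th $p_1$-block. Then $\tau=h+O_P(K^{-1/2})$.

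We refine a partition of $[0,\tau]$ in stages $j=1,\dots,J$, starting from its $p_1$-blocks. At stage $j$, let $Z_j$ be the product of $\varphi(I)$ over the current partition.
\begin{itemize}
\item If $|Z_j|\le\kappa$, freeze all blocks. Otherwise freeze the noisy ones.
\item Let $\cU_j$ be the union of the blocks not yet frozen. If $j<J$, cut $\cU_j$ into $p_{j+1}$-blocks.
\end{itemize}
For $p_j\le p\le p_{j+1}$, define $Z(p)$ as the corresponding product when $\cU_j$ is cut into $p$-blocks.

Each decision uses only the end phases already revealed. By induction, the blocks of each of these partitions are conditionally independent, with laws $\PP_I$, given what has been revealed. Hence the variables $Z_j$ and $Z(p)$ are conditional expectations of $e^{\ii S(\tau)}$ along an increasing family of $\sigma$-fields. Set
\[
U=(e^{\ii S(\tau)}-Z_J)\,\mathbf 1\{\tau\le2h\}.
\]
Then $|\E[U\mid H(0)]|\le2\PP(\tau>2h)\to0$. By (B1), $e^{\ii S(h)}-U=Z_J+o_P(1)$ on $\cG$.

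The sum of $|I|-m(I)$ over the frozen blocks has second moment at most $2h/K$. Using $|\varphi|\le e^{-(1-|\varphi|)}$, we obtain
\[
|Z_J|\le\max\big\{\kappa,\ e^{-(\sigma^2-\kappa)(h-|\cU_J|)/2}\big\}+o_P(1).
\]
Theorem \ref{add} therefore follows once we show that
\begin{equation}\label{goal}
\E[\,|\cU_J|;\cG\,]\to0 .
\end{equation}

From now on $p$ is random and independent of everything else, with $\log p$ uniform on $[\log p_1,\log p_J]$. Define $j$ and $q$ by $p_j\le p<p_{j+1}=q$. The index $j$ is uniform on $\{1,\dots,J-1\}$. Both $p_j/p$ and $(\log n)^6p/q$ tend to zero in probability.

\subsection{Return probabilities of the phase}

Let $r_p(x,y)=\int_0^\infty e^{-ps}\PP_x(H(s)=y)\,ds$ and $\gamma_p(x)=p\,r_p(x,x)\le1$. Let $c_x$ be the rate of leaving $x$, and let $\zeta_x\le\infty$ be the length of an excursion away from $x$. Then
\[
1/\gamma_p(x)=1+c_x(1-\E e^{-p\zeta_x})/p,
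\]
so $\gamma_p(x)$ is nondecreasing in $p$. Fix $M>1$. Call a phase $x$ \emph{sticky} at the scale $p$ if
\[
\gamma_{Mp}(x)\le M^{1/2-\eta/8}\gamma_p(x).
\]
Decomposing at the last exit from $x$ shows that $r_p(x,y)/r_p(x,x)$ is the Laplace transform of a positive measure, so it is nonincreasing in $p$. Consequently, for a $p$-block $I$ that leads from a sticky phase $x$ to any phase $y$,
\begin{equation}\label{short}
\E_I\,e^{-(M-1)p|I|}=\frac{r_{Mp}(x,y)}{r_p(x,y)}\le\frac{\gamma_{Mp}(x)}{M\gamma_p(x)}\le M^{-1/2-\eta/8}.
\end{equation}
We shall bound from both sides the quantity
\[
\Theta=\E\Big[\mathbf 1_\cG\int_{\cU_j}\mathbf 1\{H(s)\text{ is sticky at the scale }p\}\,ds\Big].
\]

\begin{lemma}\label{low}
For every $M>1$, we have $\Theta\ge(\eta/4)\,\E[|\cU_J|;\cG]-o(1)$.
\end{lemma}

\begin{proof}
The expected time in $x$ during $[0,2h]$ is at most $e^{2h}\gamma_1(x)$. The phases with $\gamma_1(x)<1/(d\log n)$ thus occupy expected time $o(1)$. For any other phase $x$, the nonnegative quantity $\log(\gamma_{Mp}(x)/\gamma_p(x))$ telescopes when it is averaged over $p$. For large $n$ its mean is at most
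\[
\frac{\log M\,\log(d\log n)}{\log(p_J/p_1)}\le\Big(\frac{1-\eta}{2-\eta}+o(1)\Big)\log M\le\Big(\frac12-\frac\eta4\Big)\log M .
\]
By Markov's inequality, $x$ is sticky with probability at least $\eta/4$. The result follows because $\cU_J\subset\cU_j$ and $(H,\cU_J,\cG)$ is independent of $p$.
\end{proof}

\subsection{Conditional distribution of an increment}

Fix an integer $N$ and group the $p$-blocks into consecutive \emph{runs} of $N$ blocks. Choose one of the first $\lceil2hp/N\rceil$ runs uniformly at random, and call its blocks $I_1,\dots,I_N$. All conditioning below includes $p$ and the index of this run. Put
\[
\ell_k=p|I_k|,\qquad \xi_k=\sqrt p\,S(I_k),\qquad g_k=\sqrt p\,\arg\varphi(I_k),
\]
with the argument taken in $(-\pi,\pi]$ and $\arg0=0$. Thus $g_k$ is a function of the end phases of $I_k$.

Let $\cE$ be the event that $\cG$ holds, $\tau\le3h/2$, and the run lies in $\cU_j$. The cuts are independent of $W$. By (B2), the pairs $(\ell_k,\xi_k)$ therefore agree on $\cE$ with pairs that converge jointly in law to independent copies of
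\begin{equation}\label{pairs}
(\ell,\ \sigma\sqrt\ell\,\mathcal N),
\end{equation}
where $\ell$ is a unit exponential variable and $\mathcal N$ is an independent standard normal variable.

We shall repeatedly use the following consequence of Markov's inequality. If nonnegative quantities attached to the $p$-blocks of $\cU_j$ have total $O_P(1)$, then on $\cE$ their sum over the chosen run is $O_P(1/p)$. The same holds with $o_P$ in place of $O_P$. We refer to this as \emph{sampling}.

\begin{lemma}\label{cond}
For fixed $N$ there is a random $v\in[0,\sigma^2-\kappa]$, common to the blocks of the run, such that for every real $\omega$ and every $k$,
\[
\E[e^{\ii\omega\xi_k}\mid\cF_q]=\exp(\ii\omega g_k-\omega^2v\ell_k/2)+o_P(1)\qquad\text{on }\cE .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: truncation.} Let $\Delta=(\log n)^3/\sqrt q$, so that $\sqrt p\,\Delta=o_P(1)$. For a $q$-block $I'$, put $\beta(I')=\PP_{I'}(|S(I')|>\Delta)$. Let $u(I')$ and $v(I')$ be the mean and variance under $\PP_{I'}$ of $S(I')\mathbf 1\{|S(I')|\le\Delta\}$. Summing over the $q$-blocks inside $I_k$, define
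\[
u_k=\sum u(I'),\qquad V_k=p\sum v(I') .
\]
With probability tending to one, all $q$-blocks in $[0,2h]$ are shorter than $3\log n/q$. By (B1), on $\cG$ they then all satisfy $|S(I')|\le\Delta$, apart from an event of vanishing probability. Given $\cF_q$, the probability that all $q$-blocks in $[0,\tau]$ satisfy this inequality is at most $\exp(-\sum\beta(I'))$. Hence $\sum_{I'\subset[0,\tau]}\beta(I')=O_P(1)$ on $\cG$. By sampling, $\sum_{I'\subset I_k}\beta(I')=O_P(1/p)$ on $\cE$.

Replacing $S(I')$ by its truncation changes its characteristic function by at most $2\beta(I')$. Taylor expansion of the truncated factors now gives, on $\cE$ and for $|z|\Delta$ small,
\begin{equation}\label{taylor}
\E[e^{\ii zS(I_k)}\mid\cF_q]=\exp\Big\{\ii zu_k-\frac{z^2V_k}{2p}\big(1+O(|z|\Delta)\big)\Big\}+O_P(1/p).
\end{equation}

\emph{Step 2: the noise has density at most $\sigma^2-\kappa$.} Let $S'$ and $S''$ be independent copies of $S(I')$ under $\PP_{I'}$. Restricting to the event that both have modulus at most $\Delta$ gives
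\begin{equation}\label{var}
2(1-|\varphi(I')|)\ge\E[1-\cos(S'-S'')]\ge(1-\Delta^2)\big(v(I')-\Delta^2\beta(I')\big).
\end{equation}
Let $j^*$ be the first stage at which $|Z_{j^*}|\le\kappa$, or $J+1$ if there is none. The values $\varphi(I)$ of the blocks frozen before that stage are factors of $Z_{j^*-1}$. The sum of $1-|\varphi(I)|$ over these blocks is therefore at most $\log(1/\kappa)$. If $\cU_j$ is nonempty then $j<j^*$, and $\PP(j+1=j^*)\le1/(J-1)$. Since $j$ is uniform, the sum of $1-|\varphi(I')|$ over the noisy $q$-blocks in $\cU_j$ is $o_P(1)$.

Define a function $f$ of time by $f=\min(v(I')/m(I'),\sigma^2-\kappa)$ on each $q$-block $I'\subset[0,\tau]$, and $f=0$ after $\tau$. By \eqref{var}, the preceding paragraph and sampling,
\[
V_k=p\sum_{I'\subset I_k}f(I')m(I')+o_P(1)\qquad\text{on }\cE .
\]
Given $\cF_q$, the differences $|I'|-m(I')$ are independent and centered. Replacing $m(I')$ by $|I'|$ thus changes the right side by a variable whose second moment, given $p$, is at most $2\sigma^4p/q$. Hence $V_k=p\int_{I_k}f+o_P(1)$ on $\cE$.

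\emph{Step 3: the density is nearly constant on the run.} Let $f_l$ be obtained by averaging $f$ over dyadic intervals of length $2^{-l}$. For a fixed positive integer $s$, orthogonality gives
\[
\sum_l\|f_{l+s}-f_{l-s}\|_2^2\le2s\|f\|_2^2\le2s\sigma^4\tau .
\]
The function $f$ depends on $p$ only through $j$. Given $j$, each value of $l=\lfloor\log_2p\rfloor$ has probability at most $\log2/\log K$. For this $l$ we therefore have $\|f_{l+s}-f_{l-s}\|_1=o_P(1)$. Sampling gives $p\int_{I_k}|f_{l+s}-f_{l-s}|=o_P(1)$ on $\cE$.

Only the two end cells contribute to $p\int_{I_k}(f-f_{l+s})$, so this quantity is $O(2^{-s})$. The probability that $\cE$ holds and the run contains a multiple of $2^{s-l}$ is $O(N2^{-s})+o(1)$. Otherwise $f_{l-s}$ is constant on the run. Let $v$ be the mean of $f$ over the run. Letting $n\to\infty$ and then $s\to\infty$ proves
\begin{equation}\label{const}
V_k=v\ell_k+o_P(1)\qquad\text{on }\cE .
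\end{equation}

\emph{Step 4: the end phases determine the conditional mean.} For a $p$-block $I$ let $\Phi(I)=\prod_{I'\subset I}\varphi(I')$, where the product is over $q$-blocks. Then $\E_I\Phi(I)=\varphi(I)$. Put $D(I)=\E_I|\Phi(I)-\varphi(I)|^2$. Given the information that defines $Z(p)$, the mean of $|Z_{j+1}|^2$ is
\[
\prod_{I\text{ frozen by stage }j}|\varphi(I)|^2\prod_{I\subset\cU_j}\big(|\varphi(I)|^2+D(I)\big)\ \ge\ |Z(p)|^2\Big(1+\sum_{I\subset\cU_j}D(I)\Big).
\]
Since $j$ is uniform, $\E(|Z_{j+1}|^2-|Z_j|^2)\le1/(J-1)$. By the martingale property, this bounds both $\E[|Z(p)|^2\sum D(I)]$ and $\E|Z(p)-Z_j|^2$. Also $|Z_j|>\kappa$ whenever $\cU_j$ is nonempty. It follows that $\sum_{I\subset\cU_j}|\Phi(I)-\varphi(I)|^2=o_P(1)$. By sampling,
\[
\Phi(I_k)=\varphi(I_k)+o_P(p^{-1/2})\qquad\text{on }\cE .
\]

Formula \eqref{taylor} with $z=1$, together with \eqref{const}, gives $\Phi(I_k)=e^{\ii u_k}+O_P(1/p)$. The truncated version of $\xi_k$ has conditional mean $\sqrt p\,u_k$ and conditional variance $V_k$. Both $\xi_k$ and $V_k$ are $O_P(1)$ on $\cE$, so $u_k=o_P(1)$. We may therefore take arguments, and we obtain $g_k=\sqrt p\,u_k+o_P(1)$. Formula \eqref{taylor} with $z=\omega\sqrt p$ and \eqref{const} now give the lemma.
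\end{proof}

\subsection{Completion of the proof}

\begin{lemma}\label{up}
We have $\limsup_n\Theta\le CM^{-\eta/16}$, where $C$ does not depend on $M$.
\end{lemma}

\begin{proof}
Let $R_k$ indicate that $I_k$ starts in a sticky phase, and write $\av{\cdot}$ for an average over $k=1,\dots,N$. Given $p$, the cuts with marks in $(p_j,p]$ form a Poisson process of rate $p-p_j$, independent of $(H,\cU_j,\cG)$. Each such cut in $\cU_j$ starts a $p$-block contained in $\cU_j$. We may discard the events $p<2p_j$ and $\tau>3h/2$, and the blocks beyond the first $2hp$, at a cost $o(1)$. A run that lies only partly in $\cU_j$ contains an end of a $p_j$-block. Such runs account for $O(Np_j)$ blocks in expectation, and $p_j/p\to0$ in mean. Hence, for every $N$,
\begin{equation}\label{runs}
\Theta\le4h\,\E[\av R;\cE]+o(1).
\end{equation}

Write $\approx$ when the difference of two quantities tends to zero in probability on $\cE$, as $n\to\infty$ and then $N\to\infty$. Let $\psi$ be continuous with compact support in $[0,\infty)$. The variables $\xi_k$ are independent given $\cF_q$. Up to $o_P(1)$, the length $\ell_k$ equals $p/q$ times the number of $q$-blocks in $I_k$, and this number is $\cF_q$-measurable. The conditional law of large numbers, Lemma \ref{cond} and \eqref{pairs} thus give
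\[
\av{\psi(\ell)\,e^{\ii\omega g-\omega^2v\ell/2}}\approx\av{\psi(\ell)\,e^{\ii\omega\xi}}\approx\int_0^\infty\psi(x)e^{-\omega^2\sigma^2x/2}e^{-x}\,dx .
\]
The functions $\psi(x)e^{\omega^2yx/2}$, $0\le y\le\sigma^2$, form a compact set in the uniform norm. The relation holds uniformly over this set, so we may take $y=v$. This gives
\[
\av{\psi(\ell)e^{\ii\omega g}}\approx\int_0^\infty\psi(x)e^{-\omega^2(\sigma^2-v)x/2}e^{-x}\,dx .
\]
The $\ell_k$ are exponential, so this extends to bounded continuous $\psi$. Let $\delta>0$ and $w(g)=e^{-g^2/(2\delta^2)}$. Integrating $\omega$ against the centered normal law of variance $\delta^{-2}$ yields
\begin{equation}\label{dec}
\av{\psi(\ell)w(g)}\approx\int_0^\infty\psi(x)\big(1+(\sigma^2-v)x/\delta^2\big)^{-1/2}e^{-x}\,dx .
\end{equation}

The length $\ell_k$ is independent of the earlier blocks and of $R_k$. Therefore $\av R/M\approx\av{Re^{-(M-1)\ell}}$, by orthogonality of martingale differences. We split the last average with the weights $w(g)$ and $1-w(g)$.

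The factors $R_kw(g_k)$ are $\cF_p$-measurable. Up to $\approx$, we may thus replace $e^{-(M-1)\ell_k}$ in the first part by its conditional mean given $\cF_p$. By \eqref{short}, by \eqref{dec} with $\psi=1$, and because $\sigma^2-v\ge\kappa$, this part is asymptotically at most
\[
M^{-1/2-\eta/8}\,\delta\sqrt{\pi/\kappa}.
\]
By \eqref{dec} with $\psi(x)=e^{-(M-1)x}$, the second part is asymptotically at most
\[
\int_0^\infty e^{-Mx}\,\frac{\sigma^2x}{2\delta^2}\,dx=\frac{\sigma^2}{2\delta^2M^2}.
\]
Take $\delta=M^{-1/2+\eta/16}$. Since $0\le\av R\le1$, we obtain
\[
\limsup_N\limsup_n\E[\av R;\cE]\le\sqrt{\pi/\kappa}\,M^{-\eta/16}+\tfrac12\sigma^2M^{-\eta/8}.
\]
The lemma follows from \eqref{runs}.
\end{proof}

The set $\cU_J$ does not depend on $M$. Combining Lemmas \ref{low} and \ref{up} and letting $M\to\infty$ gives \eqref{goal}. This proves Theorem \ref{add}.

\section{Number of phases of the departure process}\label{s5}

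Assume (C) and fix $h>0$. To any stream of batches we attach a \emph{test process}. As before, $F$ counts the customers in batches of size $b$. The definition depends on the queue being approximated.
\begin{itemize}
\item \textbf{Case 1: the queue has no partial batches.} The test process is
\[
s\mapsto\theta\,(F(n^2s)-\lambda n^2s)/n .
\]
\item \textbf{Case 2: the queue has partial batches.} The test process follows the same formula until the first batch of size other than $b$. From then on its increments are $\theta\sigma_S\,dB(s)+\theta'\,ds$, where $B$ is an independent standard Brownian motion.
\end{itemize}
For a BMAP of order $d$, the test process is Markov additive of order at most $d+1$. The extra phase, needed in Case 2, is absorbing.

For $l=0,1,\dots$, let $W_l$ be the test process of the true departure process, started afresh at time $2lhn^2$ and with its own $B$. Put $c_0=e^{-\theta^2\sigma_S^2h/2}$.

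\begin{lemma}\label{test}
Each $W_l$ is locally Brownian on $[0,2h]$ with variance $\theta^2\sigma_S^2$. The variables $W_l(h)$ converge jointly in law to a stationary ergodic sequence $W_l^*$. The constants $\theta>0$ and $\theta'$ can be chosen so that $|\E e^{\ii W_0^*}|>c_0$.
\end{lemma}

\begin{proof}
In Case 1 we have $Y=Y(0)+A-F$. By \eqref{mart},
\begin{equation}\label{idle}
\lambda L(s)=Y(s)-Y(0)-M_A(s)+M_S(s)+\lambda s/n+O(1).
\end{equation}
Lemma \ref{limit} gives $W_0^*=\theta(\sigma_SB_S(h)-L^*(h))$. Condition (C) and Lemma \ref{four} provide $\theta$.

In Case 2, the first entrance time of $\partial$, divided by $n^2$, converges to $T^*$. This follows from \eqref{free} and Lemma \ref{limit}, because Brownian motion crosses a level immediately after reaching it. The entrance state belongs to a finite set. The chain at $\rho=1$ is recurrent, and the rates are continuous in $\rho$. The further time until a partial batch departs is therefore $O_P(1)$. By the strong Markov property, $W_0^*$ has the law of $\theta\sigma_SB_S(h)+\theta'(h-T^*)^+$. Since $T^*$ has a density, the Riemann--Lebesgue lemma gives
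\[
\E e^{\ii W_0^*}\to\E[e^{\ii\theta\sigma_SB_S(h)};T^*>h]\qquad(\theta'\to\infty).
\]
Choose $\theta$ by Lemma \ref{four}, and then choose $\theta'$ large.

These arguments apply jointly to any finite number of windows. The limit $W_l^*$ is a fixed function of $Y^*(2lh)$ and the Brownian increments in window $l$. The sampled chain $Y^*(2lh)$ is ergodic, and hence so is the sequence $W_l^*$.

We next verify (B1). The exponential inequality for martingales and a union bound show the following. With probability tending to one, the increments of $M_A$ and $M_S$ over every interval of length $x$ in $[0,2hn^2]$ are $O(\sqrt{x+1}\,\log n)$. In Case 1, apply \eqref{idle} between the start of such an interval and its last idle instant, at which $Y$ is bounded. Since $x/n=O(\sqrt x)$, the increment of $L$ obeys the same bound. In Case 2, $L=O_P(1)$ up to the first partial departure, and the Brownian continuation also obeys the bound. Now (B1) follows from \eqref{mart}.

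Finally, consider (B2). By stationarity and Lemma \ref{stat}, with probability tending to one the state at time $n^2s_n$ is outside $\partial$ and has $Y>np_n^{-1/4}$. By \eqref{free}, with probability tending to one only full batches are then served during any further time of order $n^2/p_n$. Conditionally on the past, the test process thus follows either the centered renewal process or its Brownian continuation. Both have the required limit.
\end{proof}

\begin{theorem}\label{main}
Consider the queue of Section \ref{s2}, and let $\rho\uparrow1$ with $d=d(\rho)$.
\begin{enumerate}
\item[(i)] If $(1-\rho)d\to\infty$, then $e_\rho(d,t)\to0$ for every $t>0$. The approximating BMAP can be taken stationary.
\item[(ii)] Assume {\rm(C)}. There is a function $\varepsilon(t)>0$, depending only on the model, with $\varepsilon(t)\to1$ as $t\to\infty$ and with the following property. If $d\le(1-\rho)^{-1+\eta}$ for some fixed $\eta\in(0,1)$, then
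\[
\liminf_{\rho\uparrow1}e_\rho(d,t)\ge\varepsilon(t)\qquad\text{for every }t>0 .
\]
\end{enumerate}
In particular, under {\rm(C)}, the least order that achieves a fixed error in $(0,\varepsilon(t))$ is $(1-\rho)^{-1+o(1)}$.
\end{theorem}

\begin{proof}
(i) Censor the chain to the set $\{Y\le y\}$, as in \cite{ZL}. That is, replace each excursion outside this set by an instantaneous unmarked jump to the state of re-entry. The result is a BMAP of order $O(y)$, whose stationary distribution is the original one conditioned on $Y\le y$. It can be coupled with the queue so that the two agree until $Y$ exceeds $y$. The error is thus at most $\PP(\sup_{s\le tn^2}Y(s)>y)$. By Lemma \ref{limit}, this tends to zero when $y/n\to\infty$.

(ii) Fix $h>0$ and an integer $k\ge1$. Choose $\theta$ and $\theta'$ by Lemma \ref{test}, and write $|\E e^{\ii W_0^*}|=c_0+4\epsilon$. The number $\epsilon>0$ does not depend on $\eta$.

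For each $\rho$ take any BMAP of order at most $d$. Couple it maximally with the departure process on $[0,2khn^2]$, and let $\cG$ be the event that they agree. Their total variation distance is $\PP(\cG^c)$. Form the test processes of the BMAP in the windows $l=0,\dots,k-1$, using the same Brownian motions as for $W_l$. Their order is at most $d+1\le n^{1-\eta/2}$ for large $n$.

Apply Theorem \ref{add} in each window, with independent randomizations. It provides variables $U_l$ with $|U_l|\le2$ such that on $\cG$, apart from an event of vanishing probability,
\begin{equation}\label{close}
|e^{\ii W_l(h)}-U_l|\le c_0+\epsilon,\qquad0\le l<k .
\end{equation}
By the Markov property of the BMAP, $\E[U_l\mid U_0,\dots,U_{l-1}]\to0$ uniformly.

First let $k=1$ and $h=t/2$. Taking the expectation of $e^{\ii W_0(h)}-U_0$ and using \eqref{close} gives
\[
c_0+4\epsilon\le c_0+\epsilon+3\liminf\PP(\cG^c).
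\]
Hence $\liminf\PP(\cG^c)\ge\epsilon$, which is a positive lower bound for every $t$.

Next let $h=1$ and let $k$ be arbitrary. We have $\E|k^{-1}\sum_lU_l|^2\le4/k+o(1)$. By \eqref{close} and Chebyshev's inequality,
\[
\limsup\PP(\cG)\le\frac4{k\epsilon^2}+\PP\Big(\Big|\frac1k\sum_{l<k}e^{\ii W_l^*}\Big|\le c_0+2\epsilon\Big).
\]
The right side does not depend on $\eta$ or on the BMAP. By the ergodic theorem it tends to zero as $k\to\infty$. Since $e_\rho(d,t)$ is nondecreasing in $t$, the larger of our two lower bounds defines a function $\varepsilon(t)$ with the stated properties.
\end{proof}

\section{Examples}

Suppose that every arriving batch has size at most $b-a$. Then the batch that ends an idle period is partial, so (C) holds for all PH service times. This covers single arrivals with any $a<b$. It also covers the first example of \cite{PG}, with $a=7$, $b=13$ and arriving batches of sizes $1$ and $3$, when its arrival rate is scaled up to capacity.

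When all batches are full, (C) is a comparison of variances. For Poisson input and exponential service with $a=b\ge2$, we have $\sigma_A^2=\lambda$ and $\sigma_S^2=b\lambda$. For a Markov-modulated Poisson input with nonconstant rate and an ordinary exponential server, we have $\sigma_A^2>\lambda=\sigma_S^2$. Theorem \ref{main} applies to both.

For the $M/PH/1$ queue, (C) says that the coefficient of variation of the service time differs from one. Such a queue needs $(1-\rho)^{-1+o(1)}$ phases, however close its fixed service distribution is to an exponential one. With exactly exponential service it needs one phase.

\section{Conclusion}

We have determined the growth exponent of the order of a BMAP that reproduces the output of the $BMAP/PH_r^{(a,b)}/1$ queue over its relaxation time, for bounded arrival batches and under condition (C). The exponent equals one, so no method of fitting or aggregation can improve on truncation by a power of $1-\rho$. The bound concerns the law of the whole stream. A smaller model may still match a single performance measure.

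Two questions remain. The first is whether the factor $(1-\rho)^{o(1)}$ can be removed. The second concerns queues with only full batches and equal asymptotic variances, such as $E_2/E_2/1$, which the characteristic function used here does not distinguish from $M/M/1$.

\begin{thebibliography}{99}
\bibitem{Luc} D. M. Lucantoni, New results on the single server queue with a batch Markovian arrival process, \emph{Stochastic Models} 7 (1991), 1--46.
\bibitem{PG} S. Pradhan and U. C. Gupta, Stationary queue and server content distribution of a batch-size-dependent service queue with batch Markovian arrival process: $BMAP/G_n^{(a,b)}/1$, arXiv:2001.03308 (2020).
\bibitem{Bur} P. J. Burke, The output of a queuing system, \emph{Operations Research} 4 (1956), 699--704.
\bibitem{OW} C. Olivier and J. Walrand, On the existence of finite-dimensional filters for Markov-modulated traffic, \emph{Journal of Applied Probability} 31 (1994), 515--525.
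\bibitem{BGT} N. Bean, D. Green and P. Taylor, The output process of an MMPP/M/1 queue, \emph{Journal of Applied Probability} 35 (1998), 998--1002.
\bibitem{Gre} D. A. Green, \emph{Departure processes from MAP/PH/1 queues}, Ph.D. thesis, University of Adelaide, 1999.
\bibitem{ZHS} Q. Zhang, A. Heindl and E. Smirni, Characterizing the BMAP/MAP/1 departure process via the ETAQA truncation, \emph{Stochastic Models} 21 (2005), 821--846.
\bibitem{AS} D. Aldous and L. Shepp, The least variable phase type distribution is Erlang, \emph{Stochastic Models} 3 (1987), 467--473.
\bibitem{HC} M. E. Hellman and T. M. Cover, Learning with finite memory, \emph{Annals of Mathematical Statistics} 41 (1970), 765--782.
\bibitem{BGW} M. Braverman, S. Garg and D. P. Woodruff, The coin problem with applications to data streams, \emph{Proceedings of the 61st IEEE Symposium on Foundations of Computer Science} (2020).
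\bibitem{IW} D. L. Iglehart and W. Whitt, Multiple channel queues in heavy traffic I, \emph{Advances in Applied Probability} 2 (1970), 150--177.
\bibitem{BDM} A. Braverman, J. G. Dai and M. Miyazawa, Heavy traffic approximation for the stationary distribution of a generalized Jackson network: the BAR approach, \emph{Stochastic Systems} 7 (2017), 143--196.
\bibitem{HW} J. M. Harrison and R. J. Williams, On the quasireversibility of a multiclass Brownian service station, \emph{Annals of Probability} 18 (1990), 1249--1268.
\bibitem{ZL} Y. Q. Zhao and D. Liu, The censored Markov chain and the best augmentation, \emph{Journal of Applied Probability} 33 (1996), 623--629.
\end{thebibliography}

\end{document}
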